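\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\I}{\mathcal I}

\title{A M\"untz criterion and long-maturity asymptotics for optimal stopping of one-dimensional diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Huang and Song determined the exercise levels of a perpetual employee stock option from the fundamental solutions of the underlying diffusion. We treat all maturities, for measurable coefficients, under their drift condition and with natural boundaries. Their equations are the member $\lambda=0$ of a family of equations for the exercise boundaries, built from the fundamental solutions at the discount rate $r+\lambda$. We prove that a set $\Lambda$ of parameters with $\inf\Lambda>0$ determines the boundaries, among almost everywhere continuous curves with relatively compact range, if and only if $\sum_{\lambda\in\Lambda}1/\lambda=\infty$. When the perpetual continuation interval is bounded, we also find the asymptotic profile of the price and the boundaries at long maturities, with a necessary and sufficient test for a purely exponential rate. Both results hold for an American put with a barrier as well.
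\end{abstract}

\section{Introduction}

Fix an interest rate $r>0$, and let the stock price be a weak solution in $(0,\infty)$ of
\begin{equation}\label{sde}
dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dB_t,\qquad X_0=x,
\end{equation}
where $B$ is a Brownian motion. Our statements about options use the following hypothesis.

\medskip
\noindent{\bf Assumption A.}
\begin{enumerate}
\item[(i)] $\mu$ and $\sigma>0$ are Borel, and $(1+|\mu|)/\sigma^2$ is locally integrable.
\item[(ii)] $\theta(x)\triangleq rx-\mu(x)$ is non-decreasing.
\item[(iii)] The endpoint $0$ is natural.
\end{enumerate}
This is the setting of Huang and Song \cite{HS}, with the usual integrability condition in place of strong solvability, and without their convexity assumptions.

An employee stock option (ESO) with strike $K>0$, guarantee $l>K$ and maturity $T\in(0,\infty]$ is worth
\begin{equation}\label{eso}
V(T,x)\triangleq\sup_{\tau\le T}E_x\big[e^{-r\tau}(\max\{l,X_\tau\}-K)\big],
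\end{equation}
nothing being paid on $\{\tau=\infty\}$. Guo and Shepp \cite{GS} solved the perpetual problem for geometric Brownian motion. The main theorem of Huang and Song \cite[Theorem 3.1]{HS} solves it for \eqref{sde}: the continuation region is an interval $(x_1,x_2)$, possibly with $x_2=\infty$.

To write their equations for $x_1,x_2$, put $s=l-K$ and
\[
S'(x)=\exp\Big(-\int_1^x\frac{2\mu}{\sigma^2}\Big),\qquad m(dx)=\frac{2\,dx}{\sigma^2(x)S'(x)},
\]
\begin{equation}\label{nueso}
\nu\triangleq rs\,1_{(0,l)}\,m-\frac{\delta_l}{S'(l)}+(\theta-rK)1_{(l,\infty)}\,m .
\end{equation}
Let $\psi_\lambda$ and $\varphi_\lambda$ be the increasing and decreasing fundamental solutions of $\frac12\sigma^2u''+\mu u'=(r+\lambda)u$. If $x_2<\infty$, the equations of \cite{HS} say that $\int_{x_1}^{x_2}\varphi_0\,d\nu=\int_{x_1}^{x_2}\psi_0\,d\nu=0$ (Remark \ref{rem-HS}). At a finite maturity the levels become curves $b_1(T),b_2(T)$, and these two equations are the limit as $\lambda\to0$ of
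\begin{equation}\label{introeq}
\int_0^\infty\lambda e^{-\lambda T}\int_{[b_1(T),b_2(T)]}u\,d\nu\,dT=0,\qquad u=\varphi_\lambda,\ \psi_\lambda .
\end{equation}
Like the perpetual equations, \eqref{introeq} needs only solutions of an ordinary differential equation. We prove the following.
\begin{enumerate}
\item[1.] Let $\inf\Lambda>0$. The equations \eqref{introeq} with $\lambda\in\Lambda$ determine both curves, and hence the price at every maturity, \emph{if and only if} $\sum_{\lambda\in\Lambda}1/\lambda=\infty$ (Theorem \ref{main}). Uniqueness holds among almost everywhere continuous curves which have relatively compact range and enclose the interval where $\nu\le0$. If the series converges, uniqueness fails even among continuous monotone curves with the correct limits.
\item[2.] If $x_2<\infty$, the error $V(\infty,\cdot)-V(T,\cdot)$ has asymptotically the shape of the principal Dirichlet eigenfunction on $(x_1,x_2)$, whose derivatives at $x_1,x_2$ govern the two curves. The error is asymptotic to a non-zero multiple of $e^{-\gamma T}$, where $\gamma$ is the eigenvalue, \emph{if and only if} a logarithmic integral converges (Theorem \ref{rate}). It converges when $\sigma$ is locally bounded.
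\end{enumerate}
The first result requires either $x_2<\infty$, or $\theta\le rK$ everywhere, in which case there is one curve and one equation. One of these alternatives always holds when $\infty$ is natural. The remaining case is reached only by approximation (Remark \ref{rem-trunc}). Both theorems are proved for general regular diffusions and for a class of rewards that also contains the barrier put of \cite{KW,HS}.

Perpetual problems for diffusions are well understood; see \cite{Sal,DK,LZ}, and \cite{Cro} for the integral form of the equations. For finite maturities, De Angelis \cite{DA15,DA22} studied the geometry and continuity of the boundaries. They are usually characterized by Volterra equations that involve the transition density. Peskir \cite{Pes} proved uniqueness for the put, and \cite{DAK,Qiu} treat two boundaries for Brownian motion and geometric Brownian motion. Part (i) of Theorem \ref{main} is of this familiar type, and we prove it because we need it for irregular data.

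Transform equations such as \eqref{introeq} go back to McKean \cite{McK}. The closest result to ours is that of Christensen and Fischer \cite[Theorem 5]{CF}. For a one-sided Brownian problem, they show that such an equation, imposed on a half-line of parameters, determines the boundary among continuous monotone functions. We know of no earlier description of the parameter sets that suffice. Long-maturity asymptotics for the Black--Scholes put, whose continuation region is unbounded, were obtained by Hedenmalm \cite{Hed}.

Our proof of sufficiency combines a unique continuation argument of Holmgren type with a variant of the comparison argument of \cite{Pes}. The series with Gevrey test functions that we use appears, for irregular coefficients, in \cite{MRR}. For necessity, we add to the stopping problem a small running reward whose Laplace transform vanishes on $\Lambda$, and show that the boundaries remain monotone.

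Section 2 collects the facts we need about the diffusion and the value function. Section 3 proves the two theorems and applies them to the ESO. Section 4 treats the barrier put.

\section{Preliminaries on potentials and the value function}

Here, and in the theorems of Section 3, $X$ is any regular diffusion on $\I=(0,d)$, $d\le\infty$, with no killing inside $\I$. On reaching an endpoint it goes to a cemetery, where all functions vanish. Its scale function is $S$, its speed measure is $m$, and its generator is $\frac{d}{dm}D$, where $D=d/dS$. The facts in the next three paragraphs are standard; see \cite[Chapters 4 and 5]{IM} and \cite[Chapter II]{BS}.

Let $\psi_\lambda,\varphi_\lambda$ be the fundamental solutions for the rate $r+\lambda$, let $w_\lambda$ be their Wronskian, and put
\[
G_\lambda(x,y)\triangleq\psi_\lambda(x\wedge y)\varphi_\lambda(x\vee y)/w_\lambda .
\]
We omit the index $\lambda=0$. Let $p(t,x,y)$ be $e^{-rt}$ times the transition density with respect to $m$. It is positive, symmetric and jointly continuous, and its Laplace transform in $t$ is $G_\lambda$. The local times satisfy $E_x[e^{-rt}dL^y_t]=p(t,x,y)\,dt$.

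If $\eta$ is a signed Radon measure with $G|\eta|<\infty$, then $G\eta=\int G(\cdot,y)\eta(dy)$ is continuous,
\begin{equation}\label{poisson}
r(G\eta)\,m-d(DG\eta)=\eta,
\end{equation}
and, for every stopping time $\tau$,
\begin{equation}\label{static}
G\eta(x)=E_x\big[e^{-r\tau}G\eta(X_\tau)+A^\eta_\tau\big],\qquad A^\eta_t\triangleq\int\eta(dy)\int_0^te^{-rv}dL^y_v .
\end{equation}

For an open interval $H$, let $\tau_H$ be the exit time. Write $p^H$ and $Q^H_t$ for the discounted density and semigroup of $X$ killed at $\tau_H$. If $H$ has finite scale length and finite speed measure, then $Q^H_t$ has a bounded kernel and a simple principal eigenvalue $e^{-\gamma_Ht}$. The eigenfunction $\xi_H$, normalized in $L^2(m)$, is positive on $H$ and vanishes at both ends, where $D\xi_H$ is finite and non-zero. By the spectral gap,
\begin{equation}\label{gap}
\sup_{|f|\le1}\big\|e^{\gamma_Ht}Q^H_tf-\langle f,\xi_H\rangle\xi_H\big\|_\infty\to0\qquad(t\to\infty),
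\end{equation}
where $\langle\cdot,\cdot\rangle$ is the inner product of $L^2(H,m)$.

A \emph{source} is a family of measures $\pi_T(dy)=j(T,y)\eta(dy)$, $T>0$, where $j$ is bounded and Borel, $\eta\ge0$ and $G\eta<\infty$. Its \emph{potential} is
\[
P\pi(T,x)\triangleq\int_0^T\!\!\int p(T-t,x,y)\,\pi_t(dy)\,dt .
\]

\begin{lemma}\label{pot}
The function $u=P\pi$ has the following properties.
\begin{enumerate}
\item[(i)] It is continuous on $[0,\infty)\times\I$, $|u|\le\|j\|_\infty G\eta$, and for stopping times $\tau\le T$,
\begin{equation}\label{markov}
u(T,x)=E_x\Big[e^{-r\tau}u(T-\tau,X_\tau)+\int\eta(dy)\int_0^\tau e^{-rv}j(T-v,y)\,dL^y_v\Big].
\end{equation}
If $\tau=t\wedge\tau_H$, the last term has mean $\int_0^t\int_Hp^H(v,x,y)\pi_{T-v}(dy)\,dv$.
\item[(ii)] $\int_0^Tu(t,\cdot)\,dt=G\big(\int_0^T\pi_t\,dt-u(T,\cdot)\,m\big)$.
\item[(iii)] If $u(T_0,\cdot)\ge0$, and $j\ge0$ holds $dT\otimes\eta$-a.e.\ on $\{T>T_0,\ u<0\}$, then $u\ge0$ for $T\ge T_0$.
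\end{enumerate}
\end{lemma}

\begin{proof}
(i) The integrals of $\int p(t,x,y)\eta(dy)$ over $t<T$ and over $t>T$ are lower semicontinuous in $(T,x)$, by Fatou's lemma. Their sum $G\eta(x)$ is continuous, so both are continuous. By Scheff\'e's lemma, the kernel $1_{\{t<T\}}p(T-t,x,y)$ is then a continuous function of $(T,x)$ with values in $L^1(dt\otimes\eta)$. Hence $u$ is continuous. Formula \eqref{markov} is the definition of $u$ when $\tau=T$, and follows in general from the strong Markov property.

(ii) By the Chapman--Kolmogorov equation, $G(u(T,\cdot)m)(x)$ is the integral of $\int_{T-t}^\infty p(v,x,y)\,dv$ against $\pi_t(dy)\,dt$ over $t<T$. The left side of (ii) is the same integral of $\int_0^{T-t}p(v,x,y)\,dv$. Add the two.

(iii) Change $j$ on a null set so that the hypothesis holds everywhere. Apply \eqref{markov} to the first time $t$ at which $u(T-t,X_t)\ge0$, which is at most $T-T_0$.
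\end{proof}

Let $g\ge0$ be a reward such that $g\circ S^{-1}$ is a difference of convex functions. Put
\[
V(T,x)\triangleq\sup_{\tau\le T}E_x[e^{-r\tau}g(X_\tau)],\qquad \nu\triangleq rg\,m-d(Dg)=\nu^+-\nu^-,
\]
and assume $G\nu^-<\infty$. Let $\rho_n$ be the exit times from relatively compact intervals $H_n\uparrow\I$. On $H_n$ the function $g-G(1_{H_n}\nu)$ is a combination of $\psi$ and $\varphi$, so \eqref{static} gives
\begin{equation}\label{dynkin}
E_x[e^{-r\tau}g(X_\tau)]=g(x)-E_xA^\nu_\tau\qquad(\tau\le\rho_n).
\end{equation}
Taking $\tau=\rho_n$ and letting $n\to\infty$, we get $G\nu^+\le g+G\nu^-<\infty$.

The next lemma solves an obstacle problem by the classical method of penalization \cite{BL}.

\begin{lemma}\label{obst}
For each source $\pi$ there is a pair $(W,k)$, with $k$ Borel and $0\le k\le1$, such that
\[
W=P(\pi-k\nu^+),\qquad k=1\text{ on }\{W>0\},\qquad k=0\text{ on }\{W<0\}.
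\]
If $(W',k')$ is such a pair for $\pi'$, then
\begin{equation}\label{mono}
W(T,x)>W'(T',x)\ \Longrightarrow\ k(T,x)\ge k'(T',x),
\end{equation}
and $|W-W'|\le P|\pi-\pi'|$.
\end{lemma}

\begin{proof}
The set $\{0\le k\le1\}\subset L^\infty(dT\otimes\nu^+)$ is convex, and it is compact and metrizable in the weak$^*$ topology. Weak$^*$ convergence of $k$ implies pointwise convergence of $W_k=P(\pi-k\nu^+)$. So $k\mapsto\min\{1,nW_k^+\}$ is continuous, and has a fixed point $k_n$ by the Schauder--Tychonoff theorem. Let $k$ be the limit of a subsequence. Along it, $k_n\to1$ on $\{W_k>0\}$ and $k_n\to0$ on $\{W_k<0\}$. After a change of $k$ on a null set, $(W_k,k)$ is the required pair.

In \eqref{mono}, either $W(T,x)>0$ or $W'(T',x)<0$, and the conclusion follows. Hence the source of $W'+P|\pi-\pi'|-W$ is non-negative wherever this function is negative. Apply Lemma \ref{pot}(iii), and then exchange the two pairs.
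\end{proof}

From now on $(U,k)$ denotes the pair for $\pi=\nu^-$, and
\[
\tau^\star_T\triangleq\inf\{t\ge0:U(T-t,X_t)=0\}\le T.
\]

\begin{proposition}\label{value}
For $T<\infty$,
\[
V(T,x)-g(x)=U(T,x)=\max_{\tau\le T}E_x[-A^\nu_\tau],
\]
and the maximum is attained at $\tau_T^\star$. The times $\tau^\star_T\wedge\rho_n$ form a maximizing sequence for $V(T,x)$. As $T\to\infty$, $U(T,\cdot)$ increases to $U_\infty\triangleq V(\infty,\cdot)-g$.
\end{proposition}

\begin{proof}
Lemma \ref{pot}(iii) gives $U\ge0$. Then \eqref{markov} gives $U(T,x)\ge E_x[-A^\nu_\tau]$, with equality for $\tau=\tau^\star_T$. Apply \eqref{dynkin} to $\tau\wedge\rho_n$. Fatou's lemma gives $V\le g+U$, and the choice $\tau=\tau^\star_T$ gives the reverse inequality. The last assertion follows by monotone convergence, since $g\ge0$.
\end{proof}

\section{On the ESO with an arbitrary maturity}

We work with the following class of rewards.

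\medskip
\noindent{\bf Assumption B.} There is an interval $N=[a_1,a_2]\cap\I\ne\I$, with $0\le a_1\le a_2\le d$, such that:
\begin{enumerate}
\item[(i)] $\nu\le0$ on $N$, $\nu^-\neq0$ and $G\nu^-<\infty$;
\item[(ii)] on $\I\setminus N$ the measure $\nu$ is positive, has no atoms and charges every open interval.
\end{enumerate}
We call the side $i\in\{1,2\}$ \emph{active} if $a_i\in\I$.

For the ESO under Assumption A, $\nu$ is the measure \eqref{nueso}. Assumption B holds with
\[
a_1=l,\qquad a_2=\inf\{x>l:\theta(x)>rK\}\in[l,\infty],
\]
because $\theta\ge\theta(l)$ on $N$ and $Gm\le1/r$.

The first lemma describes the continuation region. It allows a perturbed source, which the proof of necessity will require.

\begin{lemma}\label{shape}
Let $(W,\tilde k)$ be a pair from Lemma \ref{obst} for a source $\pi$, and put $C_T=\{W(T,\cdot)>0\}$. Suppose that $W$ is non-decreasing in $T$. Suppose also that, for some $T_0>0$, the measure $\pi_T-\nu^-$ vanishes for $T\le T_0$ and is carried by $C_{T_0}$ for $T>T_0$.

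Then $C_T=(\beta_1(T),\beta_2(T))$ for $T>0$, where $\beta_1$ is non-increasing, $\beta_2$ is non-decreasing, both are continuous with values in $[0,d]$, and $\beta_i(0+)=a_i$. Moreover, $\nu^-$ is carried by each $C_T$, and $\tilde k=1_{\{W>0\}}$ holds $dT\otimes\nu^+$-a.e.
\end{lemma}

\begin{proof}
Fix $T>0$. The function $Z=\int_0^TW\,dt$ is non-negative, and its zero set is $\Gamma=\I\setminus C_T$. By Lemma \ref{pot}(ii), $Z=G\eta$ with
\[
\eta=\int_0^T\pi_t\,dt-\Big(\int_0^T\tilde k\,dt\Big)\nu^+-W(T,\cdot)\,m .
\]
Let $x\in\Gamma$. Since $\eta(\{x\})=T\nu^-(\{x\})\ge0$, the jump of $DZ$ at $x$ is non-positive, by \eqref{poisson}. But $Z$ has a minimum at $x$, so both one-sided derivatives vanish there. Thus $d(DZ)$ gives zero mass to all open and closed intervals with endpoints in $\Gamma$. By countable additivity it gives zero mass to $[x,y]\cap\Gamma$ for all $x,y\in\Gamma$, so it vanishes on $\Gamma$. Therefore $T\nu^-=(\int_0^T\tilde k\,dt)\nu^+$ on $\Gamma$. These measures are mutually singular, so both are zero. Letting $T$ run through the rationals proves the last sentence of the lemma.

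Next, every component $H$ of $C_T$ meets $N$. For $T\le T_0$, we would otherwise have $\eta\le0$ on $H$, and \eqref{static} with $\tau=\tau_H$ would give $Z\le0$ on $H$. For $T>T_0$ the same argument applies, unless $H$ contains a component of $C_{T_0}$, which meets $N$ already.

If $N$ is not a point, choose $y\in C_{T/2}$ in its interior $N^\circ$. From any $x\in N^\circ$, with positive probability, $X$ reaches $y$ before time $T/2$ and before leaving $N^\circ$. For $T\le T_0$ the source of $W$ is non-negative on $N^\circ$, so \eqref{markov} gives $W(T,x)>0$. By monotonicity, $N^\circ\subset C_T$ for all $T>0$. In either case $C_T$ is an interval $(\beta_1(T),\beta_2(T))$ with $\beta_1\le a_1$ and $\beta_2\ge a_2$, and it increases with $T$.

Suppose that $\beta_2$ jumps at $T_1\ge0$, where $\beta_2(0-)=a_2$. Take an open interval $H$ with compact closure inside the gap. On $H$ we have $W(T_1,\cdot)=0$, and $W(T,\cdot)>0$ for $T>T_1$. For small $h$, Lemma \ref{pot}(ii) and \eqref{poisson} show that $Z_h=h^{-1}\int_{T_1}^{T_1+h}W\,dt$ satisfies $d(DZ_h)\ge\nu^+$ on $H$. Choose $Y$ with $d(DY)=\nu^+$ on $H$. Then $Z_h-Y$ is $S$-convex, and so is its limit $-Y$ as $h\to0$. This contradicts $\nu^+(H)>0$. The argument for $\beta_1$ is the same.
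\end{proof}

Apply the lemma to $U$. Write $C_T=(b_1(T),b_2(T))$ for the resulting intervals, and put $x_i=b_i(\infty)$ and $J=(x_1,x_2)$. Then
\begin{equation}\label{rep}
U=P(-1_{C_T}\nu),\qquad U_\infty=G(-1_J\nu).
\end{equation}
Since $\tau_T^\star\le T\wedge\tau_J$ and $P_x(\tau_J>T)>0$, \eqref{static} and Proposition \ref{value} give
\begin{equation}\label{strict}
U_\infty(x)-U(T,x)=E_x\big[e^{-r\tau^\star_T}U_\infty(X_{\tau^\star_T})\big]>0\qquad(x\in J).
\end{equation}
Our equations will require the condition
\begin{equation}\tag{C}\label{C}
x_i\in\I\quad\text{for each active side }i .
\end{equation}

\begin{lemma}\label{crit}
If side $2$ is active and $\int_{(a_2,d)}\psi\,d\nu>\int\psi\,d\nu^-$, then $x_2\in\I$. If side $1$ is active and $\int_{(0,a_1)}\varphi\,d\nu>\int\varphi\,d\nu^-$, then $x_1\in\I$.
\end{lemma}

\begin{proof}
If $x_2=d$, then \eqref{rep} gives, for every $x>a_2$,
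\[
0\le wU_\infty(x)/\varphi(x)\le\int\psi\,d\nu^--\int_{(a_2,x]}\psi\,d\nu .
\]
This fails for $x$ near $d$. The other side is symmetric.
\end{proof}

We have $\int_{0+}\varphi\,dm=\infty$ if $0$ is natural, and $\int^\infty\psi\,dm=\infty$ if $\infty$ is natural, because $D\varphi$ and $D\psi$ are unbounded there \cite[II.10]{BS}. So the ESO always has $x_1>0$, and there are three cases.
\begin{itemize}
\item[(E1)] $\theta\le rK$ everywhere. Only side $1$ is active, and \eqref{C} holds.
\item[(E2)] $\theta(\infty)>rK$ and $x_2<\infty$. Both sides are active, and \eqref{C} holds.
\item[(E3)] $\theta(\infty)>rK$ and $x_2=\infty$. By Lemma \ref{crit}, this is impossible if $\infty$ is natural.
\end{itemize}
Case (E2) corresponds to the cases (A1) and (A2) of \cite{HS}, and the other two to their (A3).

The last lemma is the unique continuation property.

\begin{lemma}\label{ucp}
Let $\Lambda\subset(0,\infty)$ satisfy $\inf\Lambda>0$ and $\sum_{\lambda\in\Lambda}1/\lambda=\infty$. Let $\pi$ be a source carried by $(0,c]$, $c\in\I$, such that
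\begin{equation}\label{moment}
\int_0^\infty e^{-\lambda t}\int\psi_\lambda\,d\pi_t\,dt=0\qquad(\lambda\in\Lambda).
\end{equation}
If $\pi_t$ vanishes on $(x,d)$ for all $t$ near $T$, then $P\pi(T,x)=0$. The symmetric statement holds with $\varphi_\lambda$, $[c,d)$ and $(0,x)$.
\end{lemma}

\begin{proof}
Let $u=P\pi$, and denote Laplace transforms in time by a hat. The left side of \eqref{moment} equals $w_\lambda\hat u(\lambda,c)/\varphi_\lambda(c)$. The function $\hat u(\cdot,c)$ is bounded and analytic on $\operatorname{Re}\lambda>\frac12\inf\Lambda$, and its zeros violate the Blaschke condition. Hence it vanishes identically, and \eqref{moment} holds for all $\lambda>0$. Subtracting $\varphi_\lambda(x)/w_\lambda$ times \eqref{moment} from $\hat u(\lambda,x)$, we obtain
\begin{equation}\label{cauchy}
\hat u(\lambda,x)=-\int_0^\infty e^{-\lambda t}\int_{(x,c]}\Phi_\lambda(x,y)\,\pi_t(dy)\,dt,
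\end{equation}
where $\Phi_\lambda(x,y)=[\varphi_\lambda(x)\psi_\lambda(y)-\psi_\lambda(x)\varphi_\lambda(y)]/w_\lambda$. This settles the case $x\ge c$.

Let $x<c$. As a function of $y$, $\Phi_\lambda$ is the solution for the rate $r+\lambda$ with value $0$ and $S$-derivative $1$ at $x$. Picard iteration gives $\Phi_\lambda(x,y)=\sum_{n\ge0}(r+\lambda)^n\kappa_n(y)$, where
\[
\kappa_0(y)=S(y)-S(x),\qquad\kappa_{n+1}(y)=\int_x^y\int_{(x,z)}\kappa_n\,dm\,dS(z).
\]
The integration variables in $\kappa_n$ are strictly ordered, so on $[x,c]$
\begin{equation}\label{fact}
0\le\kappa_n\le\frac{(S(c)-S(x))^{n+1}}{(n+1)!}\cdot\frac{m((x,c))^n}{n!}.
\end{equation}

Put $\chi(t)=\exp(-t^{-2}-(\delta-t)^{-2})$ on $(0,\delta)$ and $\chi=0$ elsewhere. This Gevrey function satisfies $|\chi^{(n)}|\le C^{n+1}(n!)^{3/2}$. By \eqref{fact}, the series
\[
\Psi(t,y)\triangleq e^{-rt}\sum_{n\ge0}\chi^{(n)}(t)\kappa_n(y)
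\]
converges uniformly. It vanishes for $t\notin(0,\delta)$, and its transform is $\hat\chi(r+\lambda)\Phi_\lambda(x,y)$. Therefore, for all $T>0$,
\[
\int_0^Te^{-r(T-t)}\chi(T-t)u(t,x)\,dt=-\int_0^T\!\!\int_{(x,c]}\Psi(T-t,y)\,\pi_t(dy)\,dt,
\]
since both sides are bounded and continuous in $T$ and have the same transform by \eqref{cauchy}. At the given $T$ the right side is zero for small $\delta$. So $u(\cdot,x)$ has a zero in $[T-\delta,T]$, and we let $\delta\to0$.
\end{proof}

Call a pair of Borel functions $\beta_1\le a_1$, $\beta_2\ge a_2$ on $(0,\infty)$ \emph{admissible} if the following holds. On an active side, $\beta_i$ takes values in a compact subset of $\I$ and is continuous at almost every $T$. On an inactive side, $\beta_i=a_i$. Put $u_{1,\lambda}=\varphi_\lambda$ and $u_{2,\lambda}=\psi_\lambda$, and consider the equations
\begin{equation}\label{system}
\int_0^\infty\lambda e^{-\lambda T}\int_{[\beta_1(T),\beta_2(T)]}u_{i,\lambda}\,d\nu\,dT=0\qquad\text{for each active side }i.
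\end{equation}

\begin{theorem}\label{main}
Let Assumption B hold.
\begin{enumerate}
\item[(i)] For $0<T\le\infty$, the continuation region $\{V(T,\cdot)>g\}$ is $(b_1(T),b_2(T))$. Each $b_i$ moves continuously and monotonically from $a_i$ to $x_i$. For $T<\infty$,
\begin{equation}\label{price}
V(T,x)=g(x)-\int_0^T\!\!\int_{[b_1(t),b_2(t)]}p(T-t,x,y)\,\nu(dy)\,dt .
\end{equation}
Equivalently, in terms of the fundamental solutions alone, for $\lambda>0$,
\begin{equation}\label{laplace}
\int_0^\infty e^{-\lambda T}\big(V(T,x)-g(x)\big)dT=-\int_0^\infty e^{-\lambda T}\int_{[b_1(T),b_2(T)]}G_\lambda(x,y)\,\nu(dy)\,dT .
\end{equation}
\end{enumerate}
Suppose in addition that \eqref{C} holds, and let $\Lambda\subset(0,\infty)$ with $\inf\Lambda>0$.
\begin{enumerate}
\item[(ii)] The pair $(b_1,b_2)$ is admissible and solves \eqref{system} for every $\lambda>0$. Also $\int_Ju_{i,0}\,d\nu=0$ for each active side.
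\item[(iii)] If $\sum_{\lambda\in\Lambda}1/\lambda=\infty$, every admissible pair that solves \eqref{system} for all $\lambda\in\Lambda$ equals $(b_1,b_2)$ almost everywhere.
\item[(iv)] If $\sum_{\lambda\in\Lambda}1/\lambda<\infty$, a continuum of other admissible pairs solve \eqref{system} for all $\lambda\in\Lambda$. They can be chosen continuous and monotone, with $\beta_i(0+)=a_i$ and $\beta_i(\infty)=x_i$.
\end{enumerate}
In particular, all four statements hold for the ESO \eqref{eso} under Assumption A in cases (E1) and (E2), and hence whenever $\infty$ is natural.
\end{theorem}

\begin{proof}
{\bf Proof of (i) and (ii).} Part (i) follows from Proposition \ref{value}, Lemma \ref{shape} and \eqref{rep}, since $\nu$ does not charge the ends of $C_T$. For (ii), note that $U(\cdot,x_i)=0$ on an active side, and that $G_\lambda(x_i,\cdot)$ is a positive multiple of $u_{i,\lambda}$ on $J$. So it suffices to put $x=x_i$ in \eqref{laplace} and in the formula for $U_\infty$.

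\medskip\noindent
{\bf Proof of (iii).} Let $(\beta_1,\beta_2)$ be an admissible solution. Put
\[
\tilde k(T,y)=1_{[\beta_1(T),\beta_2(T)]}(y),\qquad\tilde U=P(\nu^--\tilde k\nu^+),\qquad Y=U-\tilde U=P\big((\tilde k-k)\nu^+\big).
\]
By Lemma \ref{ucp}, if both $\beta_i$ are continuous at $T$, then $\tilde U(T,\cdot)=0$ outside $[\beta_1(T),\beta_2(T)]$. Where $Y<0$ we have $\tilde U>0$, and hence $\tilde k=1\ge k$ almost everywhere on that set. Lemma \ref{pot}(iii) gives $Y\ge0$.

Let side $2$ be active. Fix $T$, put $H=(b_2(T),d)$, and take $x\in H$ with $x>\sup\beta_2$. Then $Y(T,x)=0$ by Lemma \ref{ucp}, and $k=0$ a.e.\ on $(0,T)\times H$. Since $Y\ge0$, \eqref{markov} with $\tau=T\wedge\tau_H$ gives
\[
0\ge\int_0^T\!\!\int_Hp^H(T-t,x,y)\,\tilde k(t,y)\,\nu^+(dy)\,dt .
\]
Now $p^H>0$, and $\nu^+$ charges every open subinterval of $H$. Hence $\beta_2(t)\le b_2(T)$ for a.e.\ $t<T$. As $b_2$ is continuous, $\beta_2\le b_2$ a.e. In the same way $\beta_1\ge b_1$ a.e.

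Thus $\tilde k\le k$ a.e., while the potential of $(\tilde k-k)\nu^+$ is non-negative. Since $p>0$, we get $\tilde k=k$ a.e., that is, $\beta_i=b_i$ a.e.

\medskip\noindent
{\bf Proof of (iv).} Fix a non-empty open interval $H$ with compact closure in $C_1$. Let $\gamma=\gamma_H$, and let $\xi$ be the multiple of $\xi_H$ with maximum $1$, extended by zero. We set potentials equal to zero at negative times.

{\bf Step 1.} We find $T_0>2$ and $c>0$ such that
\begin{equation}\label{speed}
U(T_0,x)-U(T_0-h,x)\ge ch\qquad(x\in H,\ 0<h\le1).
\end{equation}
By \eqref{strict}, we can choose $T_0>4$ with $\int_H(U(T_0-2,\cdot)-U(2,\cdot))\,dm>0$. The function $\Delta(T,x)=U(T,x)-U(T-h,x)$ is a non-negative potential, and its source vanishes on $C_1$ for $T\ge2$. For $x\in H$ and $2\le t\le T_0-1$, \eqref{markov} gives
\[
\Delta(T_0,x)\ge\int_Hp^{C_1}(T_0-t,x,y)\Delta(t,y)\,m(dy)\ge c'\int_H\Delta(t,\cdot)\,dm,
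\]
where $c'>0$ is independent of $x,t,h$. Integrating in $t$ proves \eqref{speed}, because
\[
\int_2^{T_0-1}\Delta(t,\cdot)\,dt\ge h\big(U(T_0-2,\cdot)-U(2,\cdot)\big).
\]

{\bf Step 2.} We perturb the source. When $\sum_{\lambda\in\Lambda}1/\lambda<\infty$, the functions $e^{-\lambda t}$, $\lambda\in\Lambda$, do not span a dense subspace of $C[0,\frac12]$. This is the M\"untz theorem for an interval not containing the origin; see \cite{LK}. So some non-zero measure on $[0,\frac12]$ annihilates them. Smoothing and translating it, we obtain a smooth $f\not\equiv0$, supported in $[T_0,T_0+1]$, with $\hat f=0$ on $\Lambda$.

For $\varepsilon>0$, let $(W,\tilde k)$ be the pair of Lemma \ref{obst} for
\[
\pi_T=\nu^-+\varepsilon f(T)\,\xi m .
\]
Then $|W-U|\le\varepsilon P(|f|\xi m)$. This bound is at most $\varepsilon\|f\|_\infty$, vanishes for $T\le T_0$, and tends to zero as $T\to\infty$. Take $\varepsilon$ so small that
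\[
\varepsilon\|f\|_\infty<\inf_HU(1,\cdot),\qquad2e^{2\gamma}\varepsilon\|f'\|_\infty\le c .
\]
By the first inequality, $W>0$ and $\tilde k=1$ on $[1,\infty)\times H$.

{\bf Step 3.} We show that $W$ is non-decreasing in $T$, although $\pi$ is not. Fix $0<h\le1$, and let $v$ solve
\[
v'+\gamma v=\varepsilon\big(f(T)-f(T-h)\big)\quad(T>T_0),\qquad v(T_0)=ch .
\]
The right side is bounded by $\varepsilon h\|f'\|_\infty$ and vanishes for $T>T_0+2$. So $v\ge0$, by the choice of $\varepsilon$. Extend $v$ linearly to $[0,T_0]$ with $v(0)=0$.

We have $r\xi m-d(D\xi)=\gamma\xi m-\varrho$, where $\varrho$ is a positive measure on the two ends of $H$. As $\xi$ has compact support, $\xi=G_\lambda((\lambda+\gamma)\xi m-\varrho)$. Comparing Laplace transforms, we see that $v(T)\xi(x)$ is the potential of $(v'+\gamma v)\xi m-v\varrho$. Consequently
\[
Y(T,x)\triangleq W(T,x)-W(T-h,x)-v(T)\xi(x)
\]
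is a potential whose source, for $T>T_0$, is
\[
\big(\tilde k(T-h,\cdot)-\tilde k(T,\cdot)\big)\nu^++v(T)\varrho .
\]

Suppose $T>T_0$ and $Y(T,x)<0$. If $x\in H$, both values of $\tilde k$ equal $1$. If $x\notin H$, then $W(T-h,x)>W(T,x)$, and \eqref{mono} applies. In both cases the source is non-negative. Also $Y(T_0,\cdot)\ge0$, by \eqref{speed} and because $W=U$ up to time $T_0$. Lemma \ref{pot}(iii) gives $Y\ge0$ for $T\ge T_0$. Hence $W(T,\cdot)\ge W(T-h,\cdot)$ for all $T$.

{\bf Step 4.} Lemma \ref{shape} now applies to $W$ and yields continuous monotone curves $\beta_i$ with $\beta_i(0+)=a_i$. Since $W(T,\cdot)\uparrow U_\infty$, we have $\beta_i(\infty)=x_i$, so the pair is admissible. The source of $W$ is $\varepsilon f\xi m-1_{[\beta_1,\beta_2]}\nu$, and $W(\cdot,x_i)=0$ on each active side. Taking Laplace transforms at $x_i$, we get
\[
\int_0^\infty e^{-\lambda T}\int_{[\beta_1(T),\beta_2(T)]}u_{i,\lambda}\,d\nu\,dT=\varepsilon\hat f(\lambda)\int_Hu_{i,\lambda}\,\xi\,dm\qquad(\lambda>0).
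\]
The right side vanishes on $\Lambda$, but not for all $\lambda$. So the pair solves \eqref{system} on $\Lambda$ and differs from $(b_1,b_2)$. Different values of $\varepsilon$ give different pairs.
\end{proof}

\begin{remark}[The perpetual case]\label{rem-HS}
By \eqref{rep} and \eqref{poisson}, $V(\infty,\cdot)$ equals $g$ outside $J$ and is a combination of $\psi$ and $\varphi$ on $J$. For $u=\varphi,\psi$ we have $d(uDg-gDu)=-u\,\nu$. In case (E2), the last statement of (ii) therefore says that both Wronskians $uDg-gDu$ take the same value at $x_1$ and $x_2$. Up to constant factors, they are the slope and the intercept of the tangent to $(g/\varphi)\circ(\psi/\varphi)^{-1}$. This is the common tangent condition of \cite[Theorem 3.1]{HS}.
\end{remark}

\begin{remark}[When \eqref{C} fails]\label{rem-trunc}
The arguments about $U$ use only Assumption B and $G|\nu|<\infty$. On each active side, add to $\nu$ a large multiple of Lebesgue measure on a compact interval outside $H_n\cup N$. By Lemma \ref{crit} the new measure satisfies \eqref{C}, so Theorem \ref{main} characterizes its boundaries $b_i^n$. The corresponding function $U_n$ satisfies
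\[
E_x\big[-A^\nu_{\tau^\star_T\wedge\rho_n}\big]\le U_n(T,x)\le U(T,x).
\]
Hence $U_n\to U$ and $b_i^n(T)\to b_i(T)$ for every $T<\infty$. In this sense the equations also determine the boundaries in case (E3).
\end{remark}

\begin{corollary}[Finitely many equations]
Assume B and \eqref{C}. Let $\lambda_1,\lambda_2,\dots$ be distinct, with $\inf\lambda_j>0$ and $\sum1/\lambda_j=\infty$. Let $(\beta_1^n,\beta_2^n)$ be admissible pairs that solve \eqref{system} for $\lambda_1,\dots,\lambda_n$. Suppose that $\beta^n_1$ is non-increasing, $\beta_2^n$ is non-decreasing, and the active components lie in a fixed compact subset of $\I$. Then, on each active side, $\beta_i^n\to b_i$ uniformly on bounded intervals.
\end{corollary}

\begin{proof}
By Helly's theorem, each subsequence has a further subsequence that converges pointwise. Since $\nu^+$ has no atoms, the limit solves \eqref{system} for all $\lambda_j$. It equals $(b_1,b_2)$ by Theorem \ref{main}(iii), monotonicity and the continuity of $b_i$. The last two properties and $b_i(0+)=a_i$ also make the convergence uniform.
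\end{proof}

We now ask how well the perpetual solution approximates the solution at a long maturity. On an active side, for $y$ between $a_i$ and $x_i$, let $\nu_i(y)$ be the $\nu^+$-mass of the interval between $y$ and $x_i$.

\begin{theorem}\label{rate}
Assume B and \eqref{C}, and let $J$ have finite scale length and finite speed measure (this is automatic if both sides are active). Put $\gamma=\gamma_J$, $\xi=\xi_J$ and
\[
R(T,x)\triangleq V(\infty,x)-V(T,x),\qquad M(T)\triangleq\langle R(T,\cdot),\xi\rangle>0 .
\]
\begin{enumerate}
\item[(i)] As $T\to\infty$, for every $t>0$, every active side $i$, and uniformly in $x\in J$,
\[
\frac{M(T+t)}{M(T)}\to e^{-\gamma t},\qquad\frac{R(T,x)}{M(T)}\to\xi(x),\qquad\frac{\nu_i(b_i(T))}{M(T)}\to|D\xi(x_i)| .
\]
\item[(ii)] The function $e^{\gamma T}M(T)$ decreases to a limit $\alpha\ge0$. We have $\alpha>0$ if and only if
\begin{equation}\label{test}
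\Big|\int_{a_i}^{x_i}\log^+\frac1{\nu_i(y)}\,dS(y)\Big|<\infty\qquad\text{for each active side }i .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Positivity of $M$ follows from \eqref{strict}. Let $\omega_T$ be the restriction of $\nu^+$ to $J\setminus C_T$, and let $|\omega_T|$ be its mass. Let $\delta(T)$ be the largest value of $|S(b_i(T))-S(x_i)|$ over the active sides. Both $\omega_T$ and $\delta(T)$ decrease to zero. Below, $C$ denotes constants independent of $T\ge1$.

By \eqref{rep}, the source of $U$ is $-1_J\nu+\omega_T$. So \eqref{static} and \eqref{markov} give, on $J$,
\begin{equation}\label{duhamel}
R(T+t,\cdot)=Q^J_tR(T,\cdot)-\int_0^t\!\!\int p^J(t-v,\cdot,y)\,\omega_{T+v}(dy)\,dv .
\end{equation}
Taking the inner product with $\xi$, we obtain
\begin{equation}\label{ode}
e^{\gamma(T+t)}M(T+t)=e^{\gamma T}M(T)-\int_T^{T+t}e^{\gamma v}\int\xi\,d\omega_v\,dv .
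\end{equation}

{\bf Step 1.} We show that $\|R(T,\cdot)\|_\infty\le CM(T)$. By Lemma \ref{pot}(ii),
\[
\int_T^{T+h}R(t,\cdot)\,dt=G\Big(\big(U(T+h,\cdot)-U(T,\cdot)\big)m-\int_T^{T+h}\omega_t\,dt\Big),
\]
and the measure on the right is non-negative on $C_T$. Fix a non-degenerate compact interval $H\subset C_1$ and a point $a\in C_1$ to its left. Let $x\in H$ and $y\in\I$ satisfy $x<y\le b_2(T)$. Apply \eqref{static} with $\tau=\tau_{(a,y)}$, divide by $h$ and let $h\to0$. With $\Phi_0$ as in \eqref{cauchy}, this gives
\[
R(T,x)\ge R(T,y)\,\Phi_0(a,x)/\Phi_0(a,y).
\]
By \eqref{fact}, $\Phi_0(a,\cdot)$ is bounded on $(a,x_2)$. Together with the symmetric estimate, we get $R(T,y)\le C\min_HR(T,\cdot)\le CM(T)$ for $y\in[b_1(T),b_2(T)]\cap\I$.

Between $b_i(T)$ and $x_i$ we have $R(T,\cdot)=U_\infty$. There $\nu\ge0$, and $U_\infty(x_i)=0$. So \eqref{static} gives $U_\infty\le U_\infty(b_i(T))=R(T,b_i(T))$ on this interval, which completes the step.

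{\bf Step 2.} We estimate $\omega_T$. Let $i$ be active and $u=u_{i,0}$. Evaluate Lemma \ref{pot}(ii) for $U$ at $x_i$, and use $\int_Ju\,d\nu=0$. This gives $\langle U(T,\cdot),u\rangle=\int_0^T\int u\,d\omega_t\,dt$, and hence
\begin{equation}\label{flux}
\langle R(T,\cdot),u\rangle=\int_T^\infty\!\!\int u\,d\omega_t\,dt .
\end{equation}
The function $u$ is bounded on $J$, and bounded away from zero on the support of $\omega_1$, which is compact in $\I$. So Step 1 gives $\int_T^\infty|\omega_t|\,dt\le CM(T)$.

On the support of $\omega_T$ we have $\xi\le C\delta(T)$. Hence \eqref{ode} yields
\[
0\le M(T)-e^{\gamma t}M(T+t)\le Ce^{\gamma t}\delta(T)M(T),
\]
which proves the first limit in (i). Since $\omega_t$ decreases, it follows that, for large $T$,
\[
|\omega_T|\le\int_{T-1}^T|\omega_t|\,dt\le CM(T).
\]

{\bf Step 3.} We prove the other two limits. The Green function $\int_0^\infty p^J(v,x,y)\,dv$ is at most the scale distance from $y$ to the nearer end of $J$. So the last term in \eqref{duhamel} is at most $\delta(T)|\omega_T|=o(M(T))$. For fixed $t$, uniformly on $J$,
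\[
\frac{R(T+t,\cdot)}{M(T+t)}=e^{\gamma t}Q^J_t\frac{R(T,\cdot)}{M(T)}+o(1)\qquad(T\to\infty).
\]
The functions $R(T,\cdot)/M(T)$ are uniformly bounded and have inner product $1$ with $\xi$. Taking $t$ large in \eqref{gap} proves the second limit.

Let side $2$ be active; side $1$ is treated in the same way. Let $u$ be the solution for the rate $r$ with $u(x_1)=0$ and $u(x_2)=1$. It satisfies \eqref{flux}, because it is a combination of $\psi$ and $\varphi$ if side $1$ is active, and a multiple of $\psi$ otherwise. The function $F(T)=\int u\,d\omega_T$ is non-increasing, and $\int_T^\infty F\sim\langle\xi,u\rangle M(T)$. From $\int_T^{T+t}F\le tF(T)\le\int_{T-t}^TF$ we get
\[
\frac{1-e^{-\gamma t}}t+o(1)\le\frac{F(T)}{\langle\xi,u\rangle M(T)}\le\frac{e^{\gamma t}-1}t+o(1).
\]
Letting $T\to\infty$ and then $t\to0$ gives $F(T)/M(T)\to\gamma\langle\xi,u\rangle$. Integration by parts shows that $\gamma\langle\xi,u\rangle=|D\xi(x_2)|$. Since $F(T)=\nu_2(b_2(T))+o(|\omega_T|)$, the third limit follows. In particular $x_i\ne a_i$ on an active side.

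{\bf Step 4.} We prove (ii). By \eqref{ode}, $\log(e^{\gamma T}M(T))$ has derivative $-M(T)^{-1}\int\xi\,d\omega_T$. So $\alpha>0$ if and only if this derivative is integrable at infinity.

Let $\delta_i(z)$ be the scale length of $\{y:\nu_i(y)\le z\}$, and put $n_i=\nu_i(b_i(T))$. Near $x_i$, $\xi(y)$ is comparable to $|S(y)-S(x_i)|$. So the contribution of side $i$ to $\int\xi\,d\omega_T$ is comparable to $\int_0^{n_i}\delta_i(z)\,dz$, which lies between $\frac12n_i\delta_i(n_i/2)$ and $n_i\delta_i(n_i)$. By (i), $n_i$ is comparable to $M(T)$, and for large $T$
\[
e^{-2\gamma T}\le n_i/2\le n_i\le e^{-\gamma T/2}.
\]
Therefore $\alpha>0$ if and only if $\int_0^\infty\delta_i(e^{-T})\,dT<\infty$ on each active side. By Fubini's theorem, this integral is the one in \eqref{test}.
\end{proof}

\begin{corollary}
Consider the ESO under Assumption A in case (E2). If $\sigma$ is locally bounded, then $\alpha>0$ and, uniformly on $J$,
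\[
V(T,x)=V(\infty,x)-\alpha\xi(x)e^{-\gamma T}+o(e^{-\gamma T}).
\]
If moreover $\mu$ and $\sigma$ are continuous at $x_1$ and $x_2$, then
\[
b_1(T)-x_1\sim\frac{\alpha\sigma^2(x_1)\xi'(x_1)}{2rs}\,e^{-\gamma T},\qquad
x_2-b_2(T)\sim\frac{\alpha\sigma^2(x_2)|\xi'(x_2)|}{2(\theta(x_2)-rK)}\,e^{-\gamma T}.
\]
\end{corollary}

\begin{proof}
Since $x_1<l$ and $x_2>a_2$, the measure \eqref{nueso} has a density bounded away from zero near $x_1$ and $x_2$. So \eqref{test} holds. Under the last hypothesis the density is continuous at these points, and we apply Theorem \ref{rate}(i).
\end{proof}

\begin{example}
Take the model of \cite{GS}, $dX_t=\mu X_t\,dt+\sigma X_t\,dB_t$, with constants $\mu<r$ and $\sigma>0$. We are in case (E2), with $a_2=\max\{l,rK/(r-\mu)\}$. The fundamental solutions are powers, and \eqref{system} becomes
\[
\int_0^\infty e^{-\lambda T}\Big[(r-\mu)z\,b_2(T)^{z+1}-r(z+1)\big(Kb_2(T)^z+s\,b_1(T)^z\big)\Big]dT=l^{z+1},
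\]
for both roots $z$ of $\frac12\sigma^2z(z+1)-\mu z=r+\lambda$. These identities determine the two boundaries when $\lambda$ runs through the primes, but not when it runs through the squares. The exponent at long maturities is
\[
\gamma=r+\frac{(\mu-\sigma^2/2)^2}{2\sigma^2}+\frac{\pi^2\sigma^2}{2\log^2(x_2/x_1)} .
\]
\end{example}

\section{On the barrier put with an arbitrary maturity}

Let Assumption A hold, let $0<q<d\le\infty$, and let $\tau_d$ be the time at which $X$ reaches $d$. Consider
\[
V(T,x)\triangleq\sup_{\tau\le T}E_x\big[e^{-r\tau}(q-X_\tau)^+1_{\{\tau<\tau_d\}}\big],\qquad0<x<d .
\]
The case $T=\infty$ is \cite[Theorem 4.1]{HS}, and $d=\infty$ is the ordinary put. In this section $\psi_\lambda,\varphi_\lambda$ refer to $X$ on $(0,\infty)$. The decreasing solution for the process killed at $d$ is
\[
\varphi^d_\lambda\triangleq\varphi_\lambda-\frac{\varphi_\lambda(d)}{\psi_\lambda(d)}\,\psi_\lambda,\qquad\varphi_\lambda^\infty\triangleq\varphi_\lambda .
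\]

\begin{lemma}\label{putlem}
On $\I=(0,d)$, the reward $(q-x)^+$ satisfies Assumption B and \eqref{C}, with $a_1=\sup\{x<q:\theta(x)<rq\}>0$ and $a_2=d$.
\end{lemma}

\begin{proof}
First, $\theta(0+)\le0$, as observed in \cite[Lemma 4.1]{HS}. Indeed, if $\theta\ge c>0$, then \eqref{dynkin} for the function $x$, stopped at the level $1$, gives $x\ge\frac cr(1-\psi(x)/\psi(1))$ for $x<1$. This fails near $0$, since $\psi(0+)=0$.

Now $\nu=(rq-\theta)1_{(0,q)}m-\delta_q/S'(q)$, which gives Assumption B. Near $0$ we have $\nu\ge\frac12rq\,m$ and $\varphi^d\ge\frac12\varphi$. So $\int_{0+}\varphi^d\,d\nu=\infty$, and Lemma \ref{crit} gives \eqref{C}.
\end{proof}

\begin{theorem}
Under Assumption A, the stopping region of the put at maturity $T$ is $(0,b(T)]$. The function $b$ is continuous and non-increasing, with $b(0+)=a_1$ and $x_0\triangleq b(\infty)>0$. For $T<\infty$ the time $\tau^\star_T$ is optimal. Moreover:
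\begin{enumerate}
\item[(i)] For every $\lambda>0$,
\begin{equation}\label{puteq}
\int_0^\infty\lambda e^{-\lambda T}\int_{b(T)}^q\varphi^d_\lambda\,(rq-\theta)\,dm\,dT=\frac{\varphi^d_\lambda(q)}{S'(q)} .
\end{equation}
\item[(ii)] Let $\inf\Lambda>0$. Among Borel functions with values in a compact subset of $(0,a_1]$ that are continuous at almost every point, the equations \eqref{puteq} with $\lambda\in\Lambda$ determine $b$ up to a null set if and only if $\sum_{\lambda\in\Lambda}1/\lambda=\infty$.
\item[(iii)] If $d<\infty$, the conclusions of Theorem \ref{rate} hold on $J=(x_0,d)$. If in addition $\mu$ and $\sigma$ are continuous at $x_0$, then $\alpha>0$ and
\[
b(T)-x_0\sim\frac{\alpha\sigma^2(x_0)\xi'(x_0)}{2(rq-\theta(x_0))}\,e^{-\gamma T}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{putlem}, Theorem \ref{main} applies with side $1$ as the only active side, and \eqref{system} becomes \eqref{puteq}. The reward is bounded and vanishes near $d$, and $0$ is not reached. So bounded convergence along $\tau^\star_T\wedge\rho_n$ shows that $\tau_T^\star$ is optimal.

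If $d<\infty$, then $J$ is relatively compact in $(0,\infty)$, and Theorem \ref{rate} applies. Since $x_0<a_1$, the last hypothesis makes the density of $\nu$ continuous and positive at $x_0$. This gives \eqref{test} and the stated equivalent.
\end{proof}

\end{document}
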